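# Order-based Multivariate Regression with Arbitrary Predictors: How Long Must the Orderings Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression model of Kharratzadeh and Coates, in which each of $n$ instances reveals only the ordering of its $q$ responses and the noise distribution is unknown. Their guarantees require continuously distributed predictors. We determine the minimax rate for every fixed design with an intercept, including purely categorical designs. If the design has rank $p$ and the noise distribution function has $s$ derivatives, the minimax squared error is

$$\frac pn+\frac1{q^{2s-1}},$$

up to constants and a factor $(nq)^{o(1)}$ in the second term. Thus, for fixed $p$ and $q\asymp n^\beta$, root-$n$ estimation from orderings is possible if and only if $\beta\ge 1/(2s-1)$. The upper bound needs no moment conditions and extends to sparse coefficients. The lower bound uses two noise distributions that differ through the phase of a fast oscillation, which orderings cannot detect. Finally, we give a convex quadratic program that attains the rate for saturated categorical designs when $s=1$.

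## 1. Problem Setup

Kharratzadeh and Coates [1] introduced the model

$$y_{ij}=U_i(z_{ij}+\epsilon_{ij}),\qquad Z=(z_{ij})=XB,\qquad i\le n,\ j\le q. \tag{1}$$

Here $X\in\mathbb R^{n\times p}$ holds the predictors and $B\in\mathbb R^{p\times q}$ the coefficients. The errors are i.i.d. with an unknown distribution function $F$, and each instance has its own unknown increasing link $U_i$. We treat $X$ as fixed and take $q\ge3$. An estimator is *order-based* if it uses the responses only through the normalized ranks

$$R_{ij}=\frac1{q-1}\,\#\{k: y_{ik}<y_{ij}\}.$$

Ranks do not change if a constant is added to a row of $Z$, or if signal and noise are multiplied by the same positive number. We therefore use the loss

$$\ell(\widehat Z,Z)=\min_{\nu\ge0}\big\|(Z-\nu\widehat Z)\Pi\big\|^2,\qquad \Pi=I-\tfrac1q\mathbf 1\mathbf 1^T,\qquad \|A\|^2=\frac{\|A\|_F^2}{nq}. \tag{2}$$

When $X^TX/n$ has eigenvalues bounded above and below, this is equivalent to the mean squared error per column of $B$, modulo the two invariances described in [1].

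With known links and Gaussian noise, least squares has risk of order $p/n$ on every design. We ask when this accuracy can be reached from the orderings alone, without knowing $F$.

## 2. Motivating Examples and Related Work

### 2.1 Surveys with categorical predictors

In the main survey example of [1], people rank types of sushi, and the predictors are indicators of gender, age group and region. The theory in [1] gives squared error $o_p(n^{-1/2})$, but it assumes that the predictors have positive conditional densities, so it excludes this example.

The exclusion is not an artifact of the proof. The estimator in [1] maximizes the Kendall correlation between the rows of $Y$ and of $XB$. If the only predictor is an intercept, this objective depends on $B$ only through the order of its entries. It then says nothing about the sizes of the gaps between them, however large $n$ and $q$ are.

### 2.2 Maximum score and rank correlation estimation

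The objective of [1] is a pairwise maximum score criterion, of the kind studied for choices and rankings in [2, 3, 4]. Han's estimator [5] compares across instances and is root-$n$ consistent [6]. These methods obtain point identification from a continuously distributed predictor. With discrete predictors, maximum score identifies only a set [7, 8]. We show that the length of the ordering can take the place of the continuous predictor, and we find the length that is needed.

### 2.3 Random utility models and ordinal embedding

With an intercept only, (1) is Thurstone's random utility model. Estimation rates for its utilities are available when the noise distribution is known [9, 10, 11]. For unknown log-concave noise, [12] recovers the order of the utilities. A low-rank version of (1) is treated in [13], with a generalization bound for a surrogate ranking loss.

Ordinal embedding also extracts distances from comparisons. Its sharp one-dimensional rates require the points to fill an interval [14]. Our utilities may take as few as three values.

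### 2.4 Transformation models

The population idea behind our Lemma 1 is classical: increasing maps that are simultaneously conjugate to translations determine the ratios of those translations, through Poincaré's rotation number. Related uniqueness arguments appear in measurement theory [15] and in econometrics [16, 17].

Those arguments start from distribution functions on a common scale. In (1) every instance has its own scale, on which only $q$ points are seen. To our knowledge, the resulting error has not previously been determined.

## 3. Summary of Results

Let $\mathcal R$ be the minimax risk of order-based estimators under conditions (C1)–(C3) of Section 4. Our main result is that, for every design of rank $p$ with an intercept and every $\alpha>0$,

$$c_\alpha\Big(\frac pn+\frac{(nq)^{-\alpha}}{q^{2s-1}}\Big)\ \le\ \mathcal R\ \le\ C\Big(\frac pn+\frac1{q^{2s-1}}\Big). \tag{3}$$

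The constants do not depend on $n$, $p$, $q$ or $X$.

In Section 4, we show that the distributions of the individual ranks determine any bounded signal up to squared error $q^{1-2s}$. In Section 5, we turn this into the upper bound, which needs no intercept and also covers sparse coefficients. In Section 6, we prove the lower bound. In Section 7, we give a polynomial-time estimator for categorical designs.

The exponent has a simple explanation. An ordering of $q$ items locates a point on the latent scale to within $q^{-1/2}$. At that wavelength the noise density can oscillate with relative amplitude $q^{-(s-1)/2}$. Such an oscillation changes a length of order $q^{-1/2}$ by a fraction equal to the squared amplitude, which gives an error of $q^{1/2-s}$.

Unlike [1], we require bounded signals, a noise density on a central interval, and strictly increasing links.

## 4. Identifiability

Fix an integer $s\ge1$ and numbers $0<\kappa<1/8$, $L>5$, $M>1$. Put $J=[-L-3,L+3]$. We use the following conditions.

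- **(C1)** Every $U_i$ is strictly increasing.
- **(C2)** The errors are i.i.d. with $F\in\mathcal F_s$. This is the class of continuous distribution functions such that:
  - **(C2.1)** $F(-L)\le\kappa$, $F(-5)\ge4\kappa$, $F(5)\le1-4\kappa$ and $F(L)\ge1-\kappa$;
  - **(C2.2)** on $J$, $F$ is $C^s$, $F'\ge1/M$, and $|F^{(r)}|\le M$ for $1\le r\le s$.
- **(C3)** $|z_{ij}|\le1$ for all $i,j$.

Every distribution with a positive $C^{s-1}$ density satisfies (C2) for some $\kappa,L,M$, whatever its tails. Below, $c$ and $C$ denote positive constants depending only on $s,\kappa,L,M$.

Consider one row and drop the index $i$. Write $m=q-1$ and $I_r=[r\kappa,1-r\kappa]$, and define

$$H(t)=\frac1q\sum_kF(t-z_k),\qquad V_j=H(z_j+\epsilon_j),$$

$$G_j(u)=P(R_j\le u),\qquad \gamma_j(u)=P(V_j\le u).$$

The function $H$ is the continuous distribution function of a uniformly chosen latent response. Hence

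$$\sum_j\gamma_j(u)=qu,\qquad 0\le u\le1. \tag{4}$$

So each $\gamma_j$ is Lipschitz, and almost surely the $V_j$ are distinct and have ranks $R_j$. By (C2) and (C3), we have $H([-4,4])\subset I_4$ and $H^{-1}(I_1)\subset[-L-1,L+1]$. Therefore

$$\gamma_j(u)=F\big(H^{-1}(u)-z_j\big)\ \text{ on } I_1,\qquad \|\gamma_j\|_{C^s(I_1)}\le C. \tag{5}$$

For two models $\theta=(Z,F)$ and $\tilde\theta=(\tilde Z,\tilde F)$, set

$$\Delta_{ij}=\gamma_{ij}-\tilde\gamma_{ij},\qquad \delta_{ij}=\int_{I_2}|G_{ij}-\tilde G_{ij}|,\qquad \rho(\theta,\tilde\theta)^2=\frac1{nq}\sum_{i,j}\delta_{ij}^2 .$$

The argument has three steps. Lemma 1 recovers the signal from smooth averages of the curves $\gamma_{ij}$. Lemma 2 relates these curves exactly to the observable $G_{ij}$. Lemma 3 inverts that relation.

Fix a smooth probability density $\varphi$ supported in $(-1,1)$.

**Lemma 1 (Rigidity).** *Let $Z$ satisfy (C3) and let $\tilde Z\in\mathbb R^{n\times q}$. Let $g:[-5,5]\to\mathbb R$ have all its difference quotients in $[\nu_1,\nu_2]$, and let $h_1,\dots,h_n$ be integrable on $[-4,4]$. Put*

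$$e_{ij}(t)=g(t-z_{ij})+\tilde z_{ij}-h_i(t),\qquad E_{ij}=\sup_{|t|\le3}|(\varphi*e_{ij})(t)|.$$

*Then some $\nu\in[\nu_1,\nu_2]$ satisfies $\|(\nu Z-\tilde Z)\Pi\|^2\le\frac2{nq}\sum_{i,j}E_{ij}^2$.*

*Proof.* Let $\bar g=\varphi*g$ on $[-4,4]$. For a triple $a=(i,j,k)$, put $d_a=z_{ij}-z_{ik}$, $\tilde d_a=\tilde z_{ij}-\tilde z_{ik}$ and $E_a=E_{ij}+E_{ik}$. Evaluating $\varphi*(e_{ik}-e_{ij})$ at $v+z_{ij}$ gives

$$|\bar g(v+d_a)-\bar g(v)-\tilde d_a|\le E_a,\qquad |v|\le2. \tag{6}$$

If $\Gamma$ is an antiderivative of $\bar g$, then

$$\int_0^{d_b}\big(\bar g(v+d_a)-\bar g(v)\big)dv=\Gamma(d_a+d_b)-\Gamma(d_a)-\Gamma(d_b)+\Gamma(0).$$

This is symmetric in $a$ and $b$. So (6) implies

$$|\tilde d_ad_b-\tilde d_bd_a|\le E_a|d_b|+E_b|d_a|.$$

Consider the intervals $\{\nu:|\tilde d_a-\nu d_a|\le E_a\}$. If $d_a=0$, the interval is the whole line by (6). Any two of the others intersect, by the last display. Each of them also contains the point $(\bar g(d_a)-\bar g(0))/d_a$ of $[\nu_1,\nu_2]$.

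Finitely many pairwise intersecting intervals have a common point. Hence one $\nu\in[\nu_1,\nu_2]$ lies in all of them, and

$$\|(\nu Z-\tilde Z)\Pi\|_F^2=\frac1{2q}\sum_a(\nu d_a-\tilde d_a)^2\le2\sum_{i,j}E_{ij}^2.\qquad\blacksquare$$

The next two lemmas concern one row under two models satisfying (C1)–(C3). For $\lambda\in[0,1]$, let $\pi_l=\tilde\gamma_l+\lambda\Delta_l$. These distribution functions also satisfy (4) and the bound in (5). For a bounded measurable function $b$ and $j\ne k$, define

$$S_{jk}(u)=E\,b\Big(\frac{\sum_{l\ne j,k}\xi_l+T}{m}\Big), \tag{7}$$

where $\xi_l\sim\mathrm{Bernoulli}(\pi_l(u))$ and $T\sim\mathrm{Uniform}[0,1]$ are independent. We suppress the dependence on $\lambda$.

**Lemma 2 (Exact comparison).** *We have*

$$\int_0^1b\,(\tilde G_j-G_j)=\frac1m\sum_{k\ne j}\int_0^1\!\!\int_0^1S_{jk}\,\big(\Delta_k\pi_j'-\Delta_j\pi_k'\big)\,du\,d\lambda. \tag{8}$$

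*If every $S_{jk}$ is replaced by $b$, the right side becomes $-\frac qm\int_0^1 b\,\Delta_j$.*

*Proof.* Let $a(r)=\int_0^rb$, so that $E\,a(R_j)=\int_0^1b\,(1-G_j)$. Draw the $V_l$ independently from the distribution functions $\pi_l$. Conditioning on $V_j=u$ gives

$$E_\lambda\, a(R_j)=\int_0^1\Phi(\pi(u))\,\pi_j'(u)\,du,\qquad \Phi(\pi)=E\,a\Big(\frac1m\sum_{k\ne j}\xi_k\Big).$$

The function $\Phi$ is affine in each coordinate, and $\partial_k\Phi=S_{jk}/m$ for $k\neq j$. Thus

$$\frac d{d\lambda}E_\lambda\,a(R_j)=\frac1m\sum_{k\ne j}\int S_{jk}\Delta_k\pi_j'+\int\Phi(\pi)\,\Delta_j'.$$

Integrate the last term by parts, using $\Delta_j(0)=\Delta_j(1)=0$, and then integrate over $\lambda$. This gives (8). For the second claim, (4) shows that $\sum_{k\ne j}(\Delta_k\pi_j'-\Delta_j\pi_k')=-q\Delta_j$ almost everywhere. ∎

**Lemma 3 (Inversion).** *There are numbers $N_1,\dots,N_q$ with*

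$$\frac1q\sum_jN_j^2\le C\Big(\frac1q\sum_j\delta_j^2+q^{1-2s}\Big)$$

*such that $|\int w\Delta_j|\le N_j\|w\|_{C^{s-1}}$ for every $w\in C^{s-1}(\mathbb R)$ supported in $I_4$.*

The proof is in the Appendix.

**Theorem 1.** *For any two models satisfying (C1)–(C3), there is $\nu\in[M^{-2},M^2]$ such that*

$$\|(\nu Z-\tilde Z)\Pi\|^2\le C\big(\rho(\theta,\tilde\theta)^2+q^{1-2s}\big).$$

*If $F=\tilde F$, one can take $\nu=1$. In particular, models with the same rank distributions satisfy $\ell(\tilde Z,Z)\le Cq^{1-2s}$.*

*Proof.* Apply Lemma 1 with $g=\tilde F^{-1}\circ F$ and $h_i=\tilde H_i^{-1}\circ H_i$. The difference quotients of $g$ lie in $[M^{-2},M^2]$, and they equal $1$ if $F=\tilde F$.

Let $|t|\le4$ and $u=H_i(t)$. Both $\gamma_{ij}(u)$ and $\tilde\gamma_{ij}(u)$ lie in the interval $\tilde F(J)$. By (5),

$$e_{ij}(t)=\tilde F^{-1}(\gamma_{ij}(u))-\tilde F^{-1}(\tilde\gamma_{ij}(u)).$$

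Consequently, for $|t_0|\le3$, we have $(\varphi*e_{ij})(t_0)=\int w\Delta_{ij}$ with

$$w(u)=\varphi\big(t_0-H_i^{-1}(u)\big)\,(H_i^{-1})'(u)\int_0^1(\tilde F^{-1})'\big(\tilde\gamma_{ij}(u)+\lambda\Delta_{ij}(u)\big)\,d\lambda.$$

This function is supported in $I_4$, and $\|w\|_{C^{s-1}}\le C$. Lemma 3, applied to row $i$, gives $E_{ij}\le CN_{ij}$. Summing the squares proves the theorem. ∎

## 5. Rate of Convergence

We first need a bound in the opposite direction. Write $\|F-\tilde F\|_J=\sup_J|F-\tilde F|$.

**Lemma 4 (Continuity).** *Under (C1)–(C3),*

$$\rho(\theta,\tilde\theta)\le C\big(\|(Z-\tilde Z)\Pi\|+\|F-\tilde F\|_J+e^{-cq}\big).$$

*Proof.* Fix a row and use (8) with $b=\mathbf 1_{I_2}\operatorname{sign}(\tilde G_j-G_j)$. Then $|S_{jk}|\le1$. By (4) and Hoeffding's inequality, $|S_{jk}|\le Ce^{-cq}$ outside $I_1$. Since $\int\pi_l'=1$,

$$\delta_j\le\sup_{I_1}|\Delta_j|+\frac1m\sum_k\sup_{I_1}|\Delta_k|+Ce^{-cq}.$$

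Let $d=\Pi(z-\tilde z)$ and fix $u\in I_1$. By (5) and the mean value theorem,

$$\Delta_k(u)=f_k\,(t-d_k)+O(\|F-\tilde F\|_J),$$

where $f_k\in[1/M,M]$ and the number $t$ does not depend on $k$. Because $\sum_k\Delta_k(u)=0$, we get $|t|\le C(q^{-1}\sum_k|d_k|+\|F-\tilde F\|_J)$. Hence

$$\delta_j\le C\Big(|d_j|+\frac1q\sum_k|d_k|+\|F-\tilde F\|_J+e^{-cq}\Big).$$

Squaring and averaging over all entries finishes the proof. ∎

Say that a class $\mathcal Z\subset[-1,1]^{n\times q}$ has *dimension at most $D$* if, for all $\psi>0$ and $r\ge1$, every $\psi$-separated subset of $\mathcal Z\Pi$ of diameter at most $r\psi$ has at most $(3r)^D$ points. By comparison of volumes, a subset of a union of $N$ linear subspaces of dimension $d$ has dimension at most $d+\log N$.

Our estimator selects among finitely many candidates by pairwise tests, following Le Cam and Birgé [18].

**Algorithm 1.** Set $\psi^2=D/(nq)+1/n+q^{1-2s}$ and $\widehat G_{ij}(u)=\mathbf 1(R_{ij}\le u)$.

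1. Choose a maximal subset of $\mathcal Z$ that is $\psi$-separated for the seminorm $\|\cdot\,\Pi\|$. Choose a smallest $\psi$-net of $\mathcal F_s$ for $\|\cdot\|_J$, with centers in $\mathcal F_s$. Let $\mathcal N$ be the product of these two sets.
2. For $\theta,\tilde\theta\in\mathcal N$ with $\rho=\rho(\theta,\tilde\theta)>0$, define a linear functional on arrays of functions by
$$\mathcal L(\Gamma)=\frac1{nq}\sum_{i,j}\frac{\delta_{ij}}\rho\int_{I_2}\operatorname{sign}(\tilde G_{ij}-G_{ij})\,\Gamma_{ij}.$$
Say that $\tilde\theta$ *beats* $\theta$ if $\mathcal L(\widehat G-G)\ge\rho/2$.
3. Let $\mathrm{def}(\theta)$ be the largest $\rho$-distance from $\theta$ to a candidate that beats it, or $0$ if there is none. Return a minimizer $\widehat\theta=(\widehat Z,\widehat F)$ of $\mathrm{def}$.

**Theorem 2.** *Assume (C1)–(C3), and let $Z$ belong to a class $\mathcal Z$ of dimension at most $D$. Then*

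$$E\,\ell(\widehat Z,Z)\le C\Big(\frac D{nq}+\frac1n+\frac1{q^{2s-1}}\Big).$$

*Proof.* Let $\theta^*$ be the true model and $G^*=E\widehat G$. By Lemma 4, some $\theta_0\in\mathcal N$ has $\rho(\theta_0,\theta^*)\le C_0\psi$.

We have $\mathcal L(\tilde G-G)=\rho$, and exchanging the two candidates changes the sign of $\mathcal L$. So in each pair at positive distance, at least one candidate beats the other. It follows that

$$\rho(\widehat\theta,\theta_0)\le\max\{\mathrm{def}(\widehat\theta),\mathrm{def}(\theta_0)\}=\mathrm{def}(\theta_0).$$

Next we bound the error probability of one test. Changing $\epsilon_{ik}$ moves $R_{ik}$ by at most $1$ and every other rank in row $i$ by at most $1/m$. It therefore changes $\mathcal L(\widehat G)$ by at most

$$\frac1{nq\rho}\Big(\delta_{ik}+\frac1m\sum_{j\ne k}\delta_{ij}\Big).$$

The squares of these bounds sum to at most $4/(nq)$. The bounded differences inequality gives

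$$P\big(\mathcal L(\widehat G-G^*)\ge x\big)\le e^{-nqx^2/2}.$$

If $G^0$ is the array of rank distributions of $\theta_0$, then $|\mathcal L(G^*-G^0)|\le C_0\psi$ by Cauchy–Schwarz. So for $r\ge4C_0$, a candidate at distance at least $r\psi$ from $\theta_0$ beats $\theta_0$ with probability at most $\exp(-nq\psi^2r^2/32)$.

It remains to count candidates. A bounded subset of $C^s(J)$ has metric entropy $O(\psi^{-1/s})$ in the supremum norm [19]. Since $\psi\ge q^{-s}$ and $n\psi^2\ge1$, we have $\psi^{-1/s}\le q\le nq\psi^2$. For each fixed noise distribution in the net, Theorem 1 with $\nu=1$ shows that the signals of the candidates within $(r+1)\psi$ of $\theta_0$ have diameter at most $Cr\psi$. There are at most $(Cr)^D$ of them, and $D\le nq\psi^2$.

Thus, for integers $r$ larger than a constant,

$$P\big(r\psi\le\mathrm{def}(\theta_0)<(r+1)\psi\big)\le\exp\Big\{nq\psi^2\Big(C+\log(Cr)-\frac{r^2}{32}\Big)\Big\}\le e^{-r^2/64}.$$

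Summing over $r$ gives $E\rho(\widehat\theta,\theta^*)^2\le C\psi^2$. Theorem 1 completes the proof. ∎

**Corollary 1.** *Under (C1)–(C3), the following hold for every design.*

1. *If $X$ has rank $p\ge 1$, then $E\,\ell\le C(p/n+q^{1-2s})$.*
2. *If $X$ has $p$ columns and each column of $B$ has at most $k\ge1$ non-zero entries, then $E\,\ell\le C\big(k\log(ep/k)/n+q^{1-2s}\big)$.*

*Proof.* Take $D=pq$ in the first case and $D=kq+q\log\binom pk$ in the second. ∎

## 6. Optimality of the Rate

Algorithm 1 fits only the marginal distributions of the ranks. We now show that the joint distribution of the whole ordering cannot improve its exponent. We need the noise class to have an interior point:

- **(C4)** Some $C^\infty$ distribution function $F_0$ satisfies every inequality in (C2) strictly.

By giving $F_0$ exponential tails outside $J$, we may assume that its density $f_0$ is positive and that each derivative of $\log f_0$ is bounded. Fix $\alpha>0$. In this section, constants may also depend on $F_0$ and $\alpha$.

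For a small constant $\lambda_0\le1/3$, put

$$\lambda=\lambda_0(nq)^{-\alpha/(4s+4)},\qquad \omega=\text{the least even integer}\ge\frac{\sqrt q}\lambda,\qquad \eta=\frac\lambda\omega,\qquad a=\lambda\,\omega^{1-s}.$$

Both $nq$ and $\omega$ are at most fixed powers of $1/\lambda$. So we can fix an integer $K$, depending only on $s$ and $\alpha$, such that

$$\lambda^K\le\lambda a^2,\qquad nq\,\lambda^K\le\lambda. \tag{9}$$

The constant $\lambda_0$ is chosen last. The constants in Lemmas 5 and 6 do not depend on it.

Let $\sigma$ be a non-zero smooth function of period $1$, supported in $[1/8,3/8]+\mathbb Z$. For a phase $\phi\in\mathbb R$, define

$$v_\phi(t)=a\big[\sigma(t)\cos2\pi\omega t+\sigma(t+\tfrac12)\cos2\pi(\omega t+\phi)\big],$$

$$\tau_\phi(t)=t+\tfrac12+\eta\,(1+v_\phi(t)).$$

Since $\tau_\phi'=1+O(\lambda a)$, the map $\tau_\phi$ is an increasing diffeomorphism.

Split the $q$ items into three groups, each of size at least $\lfloor q/3\rfloor$. Let $Q_\phi$ be the law of the ordering of $q$ independent variables whose distribution functions in the three groups are

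$$F_0(t),\qquad F_0(\tau_\phi(t)),\qquad F_0(t+1). \tag{10}$$

Lemma 5 shows that $Q_\phi$ hardly depends on $\phi$. Lemma 6 shows that $Q_0$ and $Q_{1/2}$ are very close to instances of (1) with different signals.

**Lemma 5 (The phase is hidden).** $\mathrm{TV}(Q_0,Q_{1/2})\le C\lambda^K$.

*Proof.* Fix a smooth function $\vartheta$ of period $1$ that equals $0$ near the support of $\sigma$ and $1$ near the support of $\sigma(\cdot+\frac12)$. For $|\phi|<2$, set $x=\phi/\omega$ and $\Psi_x(t)=t-x\vartheta(t)$. For small $\lambda_0$, this is an increasing diffeomorphism, and

$$v_\phi(\Psi_x(t))=a\big[\sigma(t)+\sigma(t-x+\tfrac12)\big]\cos2\pi\omega t.$$

The phase now enters only through a small shift of the smooth envelope.

Apply $\Psi_x^{-1}$ to all $q$ variables, which preserves their ordering. Each new distribution function has the form $F_0(T(t,x))$, where $T$ is $\Psi_x$, $\tau_\phi\circ\Psi_x$ or $\Psi_x+1$. Because $\eta a\omega=\lambda a$ is small, we have $\partial_tT\ge1/2$. For the same reason, $\partial_x^rT$ and $\partial_x^r\partial_tT$ are bounded for $1\le r\le K$.

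The logarithm of each new density $f_j=f_0(T)\,\partial_tT$ thus has bounded $x$-derivatives up to order $K$. It follows that the ratios $(\partial_x^rf_j)/f_j$, $1\le r\le K$, are bounded and have mean zero under $f_j$.

Expand $(\partial_x^K\prod_jf_j)/\prod_jf_j$ by the product rule, and group the terms according to the set of factors that are differentiated. There are at most $Kq^K$ groups, and each is bounded by a constant. Different groups are orthogonal, by independence and the zero means. So the sum has $L^2$ norm at most $Cq^{K/2}$. For every set $A$ of orderings, we conclude that

$$\Big|\frac{d^K}{d\phi^K}Q_\phi(A)\Big|\le C\Big(\frac{\sqrt q}\omega\Big)^K\le C\lambda^K.$$

Finally, $\phi\mapsto Q_\phi(A)$ has period $1$, so each of its derivatives vanishes somewhere in $[0,1]$. The supremum norm of each derivative is therefore at most that of the next. Hence the first derivative is also bounded by $C\lambda^K$. ∎

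**Lemma 6 (The phase changes the signal).** *For $\phi\in\{0,1/2\}$, there are $F^\phi\in\mathcal F_s$ and $\zeta_\phi=\frac12+O(\eta)$ with the following properties. Let $P_\phi$ be the law of one ordering in (1), with noise $F^\phi$ and signals $0,-\zeta_\phi,-1$ in the three groups. Then*

$$\mathrm{TV}(P_\phi,Q_\phi)\le Cq\lambda^K,\qquad |\zeta_0-\zeta_{1/2}|\ge c\,\eta a^2 .$$

*Proof.* We conjugate $\tau=\tau_\phi$ to a translation, up to a negligible error, by a finite-order averaging argument. Write $f=O_*(b)$ if $f$ has period $1$ and $\|f^{(r)}\|_\infty\le C_rb\,\omega^r$ for all $r\ge0$. These bounds multiply under products. They are preserved by composition with maps $t\mapsto t+\text{const}+O_*(1/\omega)$. In this notation, $v=v_\phi=O_*(a)$.

*Step 1: the conjugacy.* We have

$$\tau(\tau(t))=t+1+2\eta\,w(t),\qquad w=1+\tfrac12(v+v\circ\tau)=1+O_*(a).$$

Define $\mathcal Af(t)=\int_0^1f(t+2u\eta w(t))\,du$. Then

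$$(\mathcal A-I)f(t)=2\eta w(t)\int_0^1(1-u)f'(t+2u\eta w(t))\,du.$$

So $I-\mathcal A$ maps $\text{const}+O_*(b)$ to $O_*(\lambda b)$. Let $\varrho=\sum_{k=0}^{K-1}(I-\mathcal A)^k(1/w)$. Then

$$\varrho=1+O_*(a),\qquad \mathcal A\varrho=1/w-(I-\mathcal A)^K(1/w)=1/w+O_*(\lambda^K). \tag{11}$$

Put $\Gamma(t)=\int_0^t\varrho$ and $\mu=\Gamma(1)=1+O(a)$. By (11),

$$\Gamma\circ\tau\circ\tau-\Gamma=\mu+2\eta w\,\mathcal A\varrho=\mu+2\eta+O_*(\eta\lambda^K).$$

Let $g$ be $(\Gamma+\Gamma\circ\tau)/(2\mu)$ minus its value at $0$. Then $g(t+1)=g(t)+1$ and $g'=1+O_*(a)$. Moreover,

$$g\circ\tau=g+\zeta_\phi+O_*(\eta\lambda^K),\qquad \zeta_\phi=\frac12+\frac\eta\mu. \tag{12}$$

*Step 2: the model.* Set $F^\phi=F_0\circ g^{-1}$. We have $\|g-\mathrm{id}\|_{C^s}\le Ca\omega^{s-1}=C\lambda$. By (C4), $F^\phi\in\mathcal F_s$ when $\lambda_0$ is small.

Apply $g^{-1}$ to the latent responses that define $P_\phi$. Their distribution functions become those in (10), with $\tau$ replaced by $\tau^\circ=g^{-1}\circ(g+\zeta_\phi)$. By (12),

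$$g\circ\tau^\circ-g\circ\tau=O_*(\eta\lambda^K).$$

Hence $|\tau^\circ-\tau|\le C\eta\lambda^K$. Differentiating the display and using $|g''|\le C\omega$ gives $|(\tau^\circ)'-\tau'|\le C\lambda^K$. The two densities for the middle group therefore have ratio $1+O(\lambda^K)$. Summing over the items proves the bound on total variation.

*Step 3: the value of $\mu$.* Suppose $f=c_0+O_*(a)$ and $T(t)=t+\text{const}+O_*(\eta a)$. A change of variables over one period gives

$$\int_0^1f\circ T-\int_0^1f=\int_0^1(f\circ T-c_0)(1-T')=O(\lambda a^2). \tag{13}$$

Applied to $\varrho$, together with (9) and (11), this yields $\mu=\int_0^1(1/w)+O(\lambda a^2)$. Applied to $v$, it yields $\int_0^1(w-1)=\int_0^1v+O(\lambda a^2)$. Repeated integration by parts shows that $\int_0^1v=O(\omega^{-K})=O(\lambda a^2)$.

Now expand $1/w$ to second order. Since $a\le\lambda$ and $v(\tau(t))=v(t+\frac12)+O(\lambda a)$, we obtain

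$$\mu=1+\frac14\int_0^1\big(v(t)+v(t+\tfrac12)\big)^2dt+O(\lambda a^2).$$

Because $\omega$ is even, $v_0(t+\frac12)=v_0(t)$ and $v_{1/2}(t+\frac12)=-v_{1/2}(t)$. The two values of $\mu$ are therefore

$$\mu_0=1+a^2\Big(\int_0^1\sigma^2+O(\lambda)\Big),\qquad \mu_{1/2}=1+O(\lambda a^2).$$

For small $\lambda_0$, (12) gives $|\zeta_0-\zeta_{1/2}|\ge c\,\eta a^2$. ∎

**Theorem 3.** *Assume (C4). Let $X$ have rank $p$, and let its column space contain the vector of ones. For every $\alpha>0$, every order-based estimator satisfies*

$$\sup_{B,F}E\,\ell(\widehat Z,XB)\ge c_\alpha\Big(\frac pn+\frac{(nq)^{-\alpha}}{q^{2s-1}}\Big),$$

*where the supremum is over the models satisfying (C1)–(C3).*

*Proof.* The loss equals $\|Z\Pi\|^2\sin^2$ of the angle between $Z\Pi$ and $\widehat Z\Pi$, where the angle is capped at $\pi/2$ and is taken to be $\pi/2$ if $\widehat Z\Pi=0$. It suffices to prove the two terms separately.

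*The second term.* Let every row of $Z_\phi$ be the signal in Lemma 6. These matrices have the form $XB$. By Lemmas 5 and 6 and (9), the two laws of the $n$ orderings are within total variation distance $Cnq\lambda^K\le C\lambda\le1/2$.

Both $\|Z_\phi\Pi\|$ are bounded below. Any affine function of $(0,\zeta_{1/2},1)$ differs from $(0,\zeta_0,1)$ by at least $|\zeta_0-\zeta_{1/2}|/2$ in some coordinate. Each group holds at least a fifth of the items, so the angle between $Z_0\Pi$ and $Z_{1/2}\Pi$ is at least $c\,\eta a^2$. Le Cam's two-point argument bounds the risk below by

$$c\,(\eta a^2)^2=c\,\lambda^6\omega^{2-4s}\ge c\,\lambda^{4s+4}q^{1-2s}= c_\alpha(nq)^{-\alpha}q^{1-2s}.$$

*The first term.* Take noise $F_0$ and reveal the latent responses. The space $\{XB\Pi\}$ has dimension $D=p(q-1)\ge2$. Let $\Xi$ be a standard Gaussian element of it. Its entries have variances $s_{ij}\le1$ that sum to $D$. For $r_0^2\le1/2$, Šidák's inequality [20] and Chebyshev's inequality give

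$$P\big(\max_{i,j}|r_0\Xi_{ij}|\le1\big)\ge\prod_{i,j}P(|r_0\Xi_{ij}|\le1)\ge\prod_{i,j}(1-r_0^2s_{ij})\ge e^{-2r_0^2D}.$$

The event $\sqrt D/2\le\|\Xi\|_F\le2\sqrt D$ fails with probability at most $e^{-cD}$. For a small constant $r_0$, both events therefore hold with probability at least $e^{-CD}$. Use as a prior the law of $Z=r_0\Xi$ conditioned on both.

Since $(\log f_0)''$ is bounded, the Kullback–Leibler divergence from the model with $Z=0$ is at most $C\|Z\|_F^2$. So the mutual information between $Z$ and the data is at most $CD$. The signals within a small angle $t$ of any given matrix have prior mass at most $\varpi=e^{CD}(2t)^{D-1}$.

By Fano's inequality, the probability of estimating within angle $t$ is at most $(CD+\log2)/\log(1/\varpi)$. This is below $1/2$ for a small constant $t$. The risk is thus at least $cD/(nq)\ge cp/n$. ∎

Corollary 1 and Theorem 3 prove (3). They also give the threshold.

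**Corollary 2.** *In the setting of Theorem 3, let $p$ be fixed and $q\asymp n^\beta$ with $\beta\ge0$. Then*

$$\mathcal R=n^{-\min\{1,\,(2s-1)\beta\}+o(1)},$$

*and $\mathcal R=O(1/n)$ if and only if $\beta\ge1/(2s-1)$. For fixed $q$, no polynomial rate in $n$ holds uniformly.*

The signals used for the second term have rank one, a case set aside in [1]. This is not essential. If the design contains a categorical predictor, each category can use its own partition of the items into three groups. The signals then have higher rank, and the proof is unchanged.

## 7. Optimization Algorithm

Algorithm 1 searches a large net. For categorical designs, Lemma 1 suggests a convex alternative, because the identity $F^{-1}(\gamma_j(u))+z_j=H^{-1}(u)$ is linear in $F^{-1}$, $z$ and $H^{-1}$.

**Algorithm 2.** Suppose that $X$ has $P$ distinct rows $x_1^T,\dots,x_P^T$, with multiplicities $n_1,\dots,n_P$.

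1. For each $l\le P$ and $j\le q$, let $\bar G_{lj}$ be the empirical distribution function of the rank of item $j$ among the instances with predictor $x_l$.
2. Minimize
$$\sum_{l,j}n_l\int_{I_2}\Big(\Lambda\big(\bar G_{lj}(u)\big)+x_l^Tb_j-h_l(u)\Big)^2du \tag{14}$$
over the columns $b_j$ of $B$, the functions $h_l$, and the functions $\Lambda:[0,1]\to\mathbb R$ whose difference quotients lie in $[1/M,M]$.
3. Return $\widehat Z=X\widehat B$.

The function $\Lambda$ is evaluated at no more than $n+P$ points. Each $h_l$ can be taken to be a step function with at most $q$ steps. So (14) is a convex quadratic program of polynomial size.

**Theorem 4.** *Under (C1)–(C3) with $s=1$, Algorithm 2 satisfies $E\,\ell(\widehat Z,Z)\le C(P/n+1/q)$. For saturated designs, where $P$ is the rank of $X$, this is the upper bound in (3).*

*Proof.* Let $\mathcal E=\sum_{l,j}n_l\int_{I_2}(\bar G_{lj}-\gamma_{lj})^2$. Take the true $B$, take $h_l=H_l^{-1}$, and take $\Lambda=F^{-1}$ on $F(J)$, extended with slope $1$. This point is feasible, and by (5) its objective is at most $M^2\mathcal E$.

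At the minimizer, replacing $\bar G_{lj}$ by $\gamma_{lj}$ in (14) therefore gives a value of at most $4M^2\mathcal E$. Substitute $u=H_l(t)$ for $|t|\le4$. Apply Lemma 1 with $g=\widehat\Lambda\circ F$ and row functions $\widehat h_l\circ H_l$. By Cauchy–Schwarz, $\ell(\widehat Z,Z)\le C\mathcal E/(nq)$.

The variance of $\bar G_{lj}(u)$ is at most $1/n_l$. For its bias, drop the index $l$. Given $V_j=v$, the rank $R_j$ is an average of $m$ independent indicators, with mean $v+O(1/q)$ by (4). For $u\in I_2$, Hoeffding's inequality and (5) give

$$|G_j(u)-\gamma_j(u)|\le P\big(|R_j-V_j|\ge|V_j-u|\big)\le C\int e^{-cq(v-u)^2}d\gamma_j(v)\le\frac C{\sqrt q}.$$

Hence $E\,\mathcal E\le C(Pq+n)$, which proves the theorem. ∎

## 8. Conclusions

Order-based multivariate regression does not need continuous predictors if the orderings are long enough. On every design, unknown links and unknown noise cost only a constant factor relative to least squares once $q^{2s-1}\ge n/p$. On every design with an intercept, the exponent $2s-1$ cannot be improved. The lower bound is a worst case over signals, and particular signals may be easier.

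Three questions remain open. The bounds on the second term differ by a factor $(nq)^{o(1)}$. We reach the optimal exponent in polynomial time only for saturated designs with $s=1$. Finally, links that produce ties are not covered.

## Appendix: Proof of Lemma 3

Let $h=A/\sqrt q$, where the constant $A\ge1$ is chosen at the end. Until then, constants do not depend on $A$. We may assume that $h\le\kappa/4$ and $q\ge s+2$, since otherwise $q$ is bounded and $N_j=1$ works. Define the weight

$$\chi(u)=\exp\big(-\operatorname{dist}(u,I_4)/h\big),\qquad\text{so that}\qquad\chi(u+v)\le\chi(u)\,e^{|v|/h}.$$

Let $\mathcal W$ be the set of $w\in C^{s-1}(\mathbb R)$ that are supported in $I_3$ and satisfy $|w^{(r)}|\le\chi$ for $0\le r\le s-1$. Put

$$N_j=\sup_{w\in\mathcal W}\Big|\int w\Delta_j\Big|\le1.$$

Since $\chi=1$ on $I_4$, it suffices to bound $\sum_jN_j^2$. Fix $w\in\mathcal W$.

*Step 1: smoothing the test function.* Let $\mathcal K$ be a smooth kernel supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,2s-2$. Set $b(u)=\int\mathcal K(v)\,w(u-hv)\,dv$. Then $b$ is supported in $I_2$, and

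$$|b^{(r)}|\le C\chi\quad(r\le s-1),\qquad |b^{(r)}|\le Ch^{-2}\chi\quad(r\le s+1). \tag{15}$$

We use the fact, familiar from the estimation of integral functionals [21], that the smoothness of two functions adds under convolution. The function $\Theta(v)=\int w(u-v)\Delta_j(u)\,du$ has

$$\Theta^{(s-1)}(v)=\pm\int w^{(s-1)}(u)\,\Delta_j(u+v)\,du.$$

By (5), it has $s$ further bounded derivatives for $|v|\le h$. Taylor's theorem gives

$$\Big|\int(b-w)\Delta_j\Big|=\Big|\int\mathcal K(v)\big(\Theta(hv)-\Theta(0)\big)dv\Big|\le Ch^{2s-1}. \tag{16}$$

*Step 2: the functions $S_{jk}$ are close to $b$.* We claim that, uniformly in $\lambda\in[0,1]$,

$$\big|(S_{jk}-b)^{(r)}(u)\big|\le CA^{-2}\chi(u). \tag{17}$$

The claim is for $u\in[0,1]$ when $r=0$, and for $u\in I_1$ when $1\le r\le s-1$.

Regard (7) as a function $\Psi$ of the vector $\pi\in[0,1]^q$, and let $\Psi_0(\pi)=b(q^{-1}\sum_l\pi_l)$. By (4), $\Psi_0(\pi(u))=b(u)$. At $\pi(u)$, every partial derivative of $\Psi_0$ of order $r$ equals $q^{-r}b^{(r)}(u)$.

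Let $0\le r\le s-1$. For distinct indices $l_1,\dots,l_r\notin\{j,k\}$,

$$\partial_{l_1}\cdots\partial_{l_r}\Psi(\pi(u))=m^{-r}E\,b^{(r)}(u+Y).$$

Here $m(u+Y)$ is the sum of the remaining $q-2-r$ Bernoulli variables and $r+1$ independent uniform variables. For the other $O(q^{r-1})$ tuples of indices, the partial derivative of $\Psi$ is zero.

By (4), $|EY|\le C/q$. By Hoeffding's inequality,

$$E\big[Y^2e^{|Y|/h}\big]\le E\big[Y^2e^{\sqrt q\,|Y|}\big]\le C/q.$$

Taylor's theorem and (15) now give

$$\big|E\,b^{(r)}(u+Y)-b^{(r)}(u)\big|\le\frac{C\chi(u)}{qh^2}=CA^{-2}\chi(u).$$

Summing over all tuples, and using $q\ge A^2$, we obtain

$$\sum_{l_1,\dots,l_r}\big|\partial_{l_1}\cdots\partial_{l_r}(\Psi-\Psi_0)(\pi(u))\big|\le C(A^{-2}+q^{-1})\chi(u)\le CA^{-2}\chi(u).$$

For $r=0$ this is (17). On $I_1$, the derivatives of every $\pi_l$ are bounded up to order $s$, so the chain rule gives the other cases.

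*Step 3: absorbing the error.* By Lemma 2 and (15),

$$\Big|\int b\,\Delta_j\Big|\le C\delta_j+\sup_\lambda\frac1m\sum_{k\ne j}\Big|\int_0^1(S_{jk}-b)\big(\Delta_k\pi_j'-\Delta_j\pi_k'\big)\Big|. \tag{18}$$

Fix a smooth cutoff $\vartheta$ that is supported in $I_3$ and equals $1$ on $I_{7/2}$. By (5) and (17), each function $\vartheta\,(S_{jk}-b)\,\pi_l'$ belongs to $CA^{-2}\mathcal W$. So the part of the integral in (18) weighted by $\vartheta$ is at most $CA^{-2}(N_j+N_k)$.

The part weighted by $1-\vartheta$ is at most $Ce^{-\kappa/(2h)}\le Ch^{2s-1}$. This follows from (17) with $r=0$, since $|\Delta_l|\le1$ and $\int\pi_l'=1$.

Combine these bounds with (16) and take the supremum over $w\in\mathcal W$:

$$N_j\le C\delta_j+Ch^{2s-1}+CA^{-2}\Big(N_j+\frac1m\sum_kN_k\Big).$$

Taking Euclidean norms over $j$ gives

$$\|N\|_2\le C\|\delta\|_2+C\sqrt q\,h^{2s-1}+CA^{-2}\|N\|_2.$$

Choose $A$ so that the last coefficient is at most $1/2$. Since $h=A/\sqrt q$, the lemma follows. ∎
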